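# Asymptotics of the entropy tensorization constant for the hard-core model on random regular graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading order of the optimal constant in approximate tensorization of entropy (ATE) for the hard-core model on a random $\Delta$-regular graph of large fixed degree. For fugacity $\Delta^{-2}\le\lambda\le(\log\Delta)^{-100}$, the constant is, with high probability,
$$\Big(1+O\Big(\frac{\log\log\Delta}{\log(1/\lambda)}\Big)\Big)\frac{\log(\Delta+1/\lambda)}{\log(1/\lambda)}.$$
At $\lambda=\Delta^{-a}$ with $0<a\le1$ fixed, it is therefore $1/a+o_\Delta(1)$, and the optimal entropy-contraction rate of Glauber dynamics is $(a+o_\Delta(1))/n$. In the same fugacity range, indicators of pinnings are extremal on every induced subgraph, up to the same relative error. The proof combines the Euler–Lagrange equation of a truncated entropy form with a four-state inequality and the edge discrepancy of the graph.

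## 1 Introduction

The hard-core measure of a graph $H$ at fugacity $\lambda$ gives each independent set $S$ probability $\mu_H(S)=\lambda^{|S|}/Z_H$. Its ATE constant $C_{\rm AT}(\mu_H)$ is the least $C$ such that
$$\mathrm{Ent}_{\mu_H}(f)\le C\sum_i\mu_H[\mathrm{Ent}_i(f)]\qquad\text{for all }f\ge0,$$
where $\mathrm{Ent}_i$ is entropy conditional on all spins except the one at $i$. Let $\alpha_{\rm Ent}$ be the largest $\alpha$ for which one step $P$ of Glauber dynamics satisfies $\mathrm{Ent}(Pf)\le(1-\alpha)\mathrm{Ent}(f)$ for all $f\ge0$. On $n$ vertices, $\alpha_{\rm Ent}\ge1/(nC_{\rm AT})$.

On random $\Delta$-regular graphs, Chen, Chen, Chen, Yin and Zhang [2] proved a Poincaré inequality for $\lambda\le(1-\eta)/(2\sqrt{\Delta-1}-1)$, well above the uniqueness threshold, which is asymptotic to $e/\Delta$. A proof by the Bochner method appears in [3]. Our starting point is [1], which proves $C_{\rm AT}\le\exp(O_\eta(\sqrt\Delta))$ in this range and asks for a polynomial bound. The log-Sobolev criterion of Miao and Yin [4] gives $O_\eta(\Delta\lambda+\log(n/\lambda))$ there. At larger fugacities, Galanis and Zhang [5] sample by a different algorithm.

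The paper [1] also proves the explicit bound $(1+\lambda)/(1-(\Delta-1)\lambda)$ for $\lambda\le1/\Delta$, uniformly over pinnings. This is asymptotically sharp when $\Delta\lambda\to0$. We ask how it continues: *what is the value of the constant beyond uniqueness, and which functions attain it?*

There is a natural family of candidates. For a nonempty independent set $\tau$, let $f=\mathbf 1\{\tau\subseteq S\}$ and $p=\mu_H(f)$. Then $\mathrm{Ent}(f)=p\log(1/p)$, and the local entropies sum to $|\tau|\,p\log(1+1/\lambda)$. Hence
$$C_{\rm AT}(\mu_H)\ge\frac{K(H)}{\log(1+1/\lambda)},\qquad K(H):=\max_{\tau\ne\emptyset}\frac1{|\tau|}\log\frac1{\mu_H(\tau\subseteq S)}.\tag{1}$$

Throughout the paper, $\Delta$ exceeds a large absolute constant,
$$\Delta^{-2}\le\lambda\le(\log\Delta)^{-100},\qquad \varepsilon=\frac{\log\log\Delta}{\log(1/\lambda)},\tag{2}$$
and $n\to\infty$ with $\Delta$ and $\lambda$ fixed. Constants in $O(\cdot)$ are absolute. In the next three statements, $G$ is a uniformly random $\Delta$-regular graph on $n$ vertices.

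**Theorem 1.1** (Pinnings are asymptotically extremal). *Assume (2). With high probability, every nonempty induced subgraph $H$ of $G$ satisfies*
$$C_{\rm AT}(\mu_H)=(1+O(\varepsilon))\frac{K(H)}{\log(1/\lambda)}.$$

**Theorem 1.2** (The value of the constant). *Assume (2), and put $C_*=\log(\Delta+1/\lambda)/\log(1/\lambda)$. With high probability,*
$$C_{\rm AT}(\mu_G)=(1+O(\varepsilon))\,C_*,\qquad \alpha_{\rm Ent}=\frac{1+O(\varepsilon)}{C_*\,n}.$$
*In particular, Glauber dynamics mixes from every start in at most $(1+O(\varepsilon))C_*\,n\log n$ steps.*

**Corollary 1.3** (Uniformly over pinnings). *Assume (2). With high probability, the largest ATE constant of a pinning of $\mu_G$ is*
$$(1+O(\varepsilon))\Big(1+\frac{\Delta\lambda}{\log(1/\lambda)}\Big).$$

Thus, within (2), entropy tensorizes with constant $1+o_\Delta(1)$ exactly when $\lambda\le\Delta^{-1+o(1)}$. The uniqueness threshold is not visible at this order. When $\lambda$ is of order $\Delta^{-1/2}$, the end of the range of [1], the constant is $2+o_\Delta(1)$, while the worst pinning has constant $\Theta(\sqrt\Delta/\log\Delta)$. So no bound that holds uniformly over pinnings can give Theorem 1.2.

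The proof uses several earlier ideas.

- Studying an entropy inequality through its extremizer goes back to Rothaus [6], and our form truncates Wu's Poisson form [7].
- Cross terms between sites are central to [8] and to the appendix of [1]. We use a nonlinear version of the commutator identity of [3]. Chen and Liu [9] group Bochner terms over stars, as we do in Section B.
- We also use the level-set method of Kahn and Szemerédi [10], occupancy integration [11] and local resampling [12].

The main new step compares an extremizer with the extremizers of its pinnings through the four-state inequality. Section 2 uses this to reduce Theorem 1.1 to a cross-term estimate. Section 3 proves the main results, and Sections A–C contain the supporting proofs.

## 2 Approximate tensorization via extremizers

### 2.1 Notation and the truncated form

Set
$$\ell=\log\Delta,\quad L=\Delta\lambda,\quad\theta=\ell^{-10},\quad M=\theta^5/\lambda,\quad\delta=\ell^{-2},\quad\beta=1/\ell .$$
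Then $\ell^{50}\le M\le\Delta^2$. Define
$$\gamma(r)=\begin{cases}(\delta/r)^{1-\beta},&r\le\delta,\\ 1,&\delta\le r\le M,\\ \sqrt{M/r},&r\ge M.\end{cases}$$
The function $\gamma$ is nonincreasing, and $r^{1-\beta}\gamma(r)$ is nondecreasing. Moreover,
$$r\gamma(r)\ge\min(r,1),\qquad r\gamma(r)\ge\delta/8\quad\text{for }r\ge\Delta^{-2}/2.\tag{3}$$

Define $\psi$ by $\psi(1)=\psi'(1)=0$ and $\psi''(u)=\gamma(u)/u$. Put $g(u)=u\psi'(u)-\psi(u)=\int_1^u\gamma$, so that $-1-1/\ell\le g(u)\le u-1$. On $[\delta,M]$ we have $\psi'=\log u$ and $g=u-1$. For $u\ge M$,
$$\psi'(u)=\log M+2-2\sqrt{M/u},\qquad g(u)=2\sqrt{Mu}-M-1 .$$
The function $\Psi(a,b)=a\psi(b/a)$ extends continuously to $[0,\infty)^2$.

Let $\mathrm{Av}(S)$ be the set of vertices outside $S$ that can be added to the independent set $S$. For $\mu=\mu_H$, define
$$\mathcal E(f)=\lambda\sum_S\mu(S)\sum_{i\in\mathrm{Av}(S)}\Psi(f(S),f(S+i)).$$

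**Lemma 2.1.** $\mathcal E(f)\le(1+O(\varepsilon))\sum_i\mu[\mathrm{Ent}_i(f)]$.

*Proof.* The sum of local entropies has the same form as $\mathcal E$, with $\psi$ replaced by the function $\phi$ given by $\phi(1)=\phi'(1)=0$ and $\phi''(u)=1/(u(1+\lambda u))$. On $[\delta,M]$ we have $\psi''\le(1+\lambda M)\phi''$. For $u>M$, use $\psi'(u)\le(1+2/\log M)\psi'(M)$. For $u<\delta$, use $\psi(u)\le1+1/\ell$ and $\psi(\delta)\ge1-1/\ell$. ∎

Next put
$$\chi(u)=\frac{(\sqrt u-\sqrt M)_+^2}{24\ell},\qquad\Gamma(u)=g(u)\psi'(u)+\frac{g(u)^2}M,\qquad\zeta(u)=\psi'(u)+\frac{g(u)}u .$$
The definitions and (3) give
$$\Gamma\ge\tfrac12\min(|g|,g^2),\qquad\Gamma(u)\ge\frac{\gamma(t)}4\ge\frac{\delta}{32t}\quad\text{if }u\le t\text{ and }\Delta^{-2}\le t\le\tfrac12.\tag{4}$$
For $u,w,R>0$, define
$$\begin{aligned}Q(u,w,R)&=w\,g(uR)\,[\psi'(wR)-\psi'(w)]-g(u)\,[g(wR)-g(w)],\\ \Theta(u,w,R)&=\Psi(\chi(u),w\chi(uR))-w\chi(uR)\psi'(wR)+\chi(u)g(wR),\\ J(u,w,R)&=uw\int_1^R\gamma(wr)\,[\zeta(ur)-\zeta(u)]\,dr .\end{aligned}$$

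**Lemma 2.2** (Four-state inequality). *Let $\varrho(R)=1-\min(R,1/R)$. Then:*

1. $Q(u,w,R)+Q(w,u,R)=J(u,w,R)+J(w,u,R)$;
2. $J(u,w,R)\ge\frac12w\gamma(w)\varrho(R)^2$;
3. $\Theta(u,w,R)\le\frac12J(u,w,R)$.

The proof is in Section A.

**Lemma 2.3.** *Let $K\ge\log M$ and $C=K/(\log M-5\log\ell)$. Then*
$$D(u):=g(u)\Big(\psi'(u)-\frac{\log u}C\Big)+\chi(u)\Big(\psi'(u)-\frac KC\Big)\ge\ell^{-3}\,\Gamma(u).$$

*Proof.* We have $1-1/C\ge1/\ell$. For $u\le M$, both $g\log u$ and $g^2/M$ are at most $g\psi'$, so $D\ge\Gamma/(2\ell)$.

Now let $u=Mz^2$ with $z\ge1$. Then $Mz/2\le g\le2Mz$ and $\Gamma=O(\ell Mz^2)$. The two parentheses in $D$ are at least $5\log\ell-2\log z$ and $2$, respectively. If $z\le\ell^2$, this gives $D\ge g+\chi$. If $z>\ell^2$, then $2g\log z\le\chi$, so $D\ge\chi$. In both cases $D=\Omega(Mz^2/\ell)$. ∎

### 2.2 The reduction theorem

Let $f>0$ with $\mu(f)=1$, and write $\mathbb E_f$ for expectation under $f\mu$. For $i\in\mathrm{Av}(S)$, put $u_i(S)=f(S+i)/f(S)$. For distinct nonadjacent $i,j\in\mathrm{Av}(S)$, put $R_{ij}=u_i(S+j)/u_i(S)$, which is symmetric in $i,j$. Sums over $(i,j)$ range over ordered pairs of this kind.

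Let $\mathbf g(S)$ be the vector with entries $g(u_i)$ on $\mathrm{Av}(S)$ and $0$ elsewhere. Let $A$ be the adjacency matrix, and set
$$\mathcal G(S)=\sum_{i\in\mathrm{Av}(S)}\Gamma(u_i),\qquad\mathcal J(S)=\lambda\sum_{(i,j)}J(u_i,u_j,R_{ij}).$$

**Theorem 2.4** (Reduction to cross terms). *Suppose that on every induced subgraph of $H$, every such $f$ satisfies*
$$-\lambda\,\mathbb E_f[\mathbf g^{\mathsf T}A\mathbf g]\le\ell^{-4}\,\mathbb E_f[\mathcal G+\mathcal J].\tag{5}$$
*Then $C_{\rm AT}(\mu_H)\le(1+O(\varepsilon))K(H)/\log(1/\lambda)$.*

*Proof.* Let $K=K(H)\ge\log(1/\lambda)$, and take $C$ as in Lemma 2.3. By Lemma 2.1, it suffices to prove $\mathrm{Ent}\le C\mathcal E$.

For an independent set $\tau$, let $H_\tau=H-N[\tau]$, where $N[\tau]$ is the closed neighborhood. Let $F(\tau)\ge0$ be the maximum of $\mathrm{Ent}(f)-C\mathcal E(f)$ over nonnegative $f$ of mean one on $H_\tau$. Suppose that $F(\emptyset)>0$, and choose $\tau$ to maximize
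$$F(\tau)-\log\mu_H(\tau\subseteq S)-K|\tau|.$$
By the definition of $K$, we have $F:=F(\tau)\ge F(\emptyset)>0$. From now on work on $H_\tau$, with measure $\mu$ and marginals $p_i$. The choice of $\tau$ gives
$$F(\tau+i)+\log(1/p_i)\le F+K\qquad\text{for every vertex }i.\tag{6}$$

Let $f$ attain $F$. We claim that $f>0$. Otherwise, raise by $t$ a zero value that is adjacent to a positive value. This changes the entropy by $O_f(t\log(1/t))$ and lowers $\mathcal E$ by $\Omega_f(\sqrt t)$, contradicting maximality. Hence $f$ solves the Euler–Lagrange equation
$$\log f-F=C\,Tf,\qquad Tf(S)=\sum_{j\in S}\psi'(u_j(S-j))-\lambda\sum_{j\in\mathrm{Av}(S)}g(u_j(S)).$$
For any function $h$, summation by parts gives
$$\mu[h\,Tf]=\lambda\sum_S\mu(S)\sum_{j\in\mathrm{Av}(S)}\big[h(S+j)\psi'(u_j)-h(S)g(u_j)\big].\tag{7}$$

Fix $i$, and let $\mu^i,\mathcal E^i,T^i$ refer to $H_{\tau+i}$. On independent sets of that graph, put $a(S)=f(S)$, $b(S)=f(S+i)$ and $u=b/a$. The Euler–Lagrange equation at $S$ and at $S+i$ reads
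$$\log a-F=C\,(T^ia-\Lambda_i),\qquad\log b-F=C\,(T^ib+\psi'(u)),$$
where $\Lambda_i=\lambda((A+I)\mathbf g)_i$. Let $\xi=a\chi(u)$. Multiply the first equation by $-ag(u)$ and the second by $ag(u)+\xi$, add, and integrate. With $g,\chi,\psi'$ evaluated at $u$, we obtain
$$\mu^i[ag\log u]+\mu^i[\xi(\log b-F)]=C\,\mu^i\big[a(g+\chi)\psi'+ag\Lambda_i+ag\,(T^ib-T^ia)+\xi\,T^ib\big].\tag{8}$$

Since $\mu^i(b)\le1/p_i$, the variational formula for entropy and (6) give
$$\mu^i[\xi\log b]\le\mathrm{Ent}_{\mu^i}(\xi)+\mu^i(\xi)\log(1/p_i)\le C\mathcal E^i(\xi)+(F+K)\mu^i(\xi).$$
By (7) on $H_{\tau+i}$, with sums over $j\in\mathrm{Av}(S+i)$,
$$\begin{aligned}\mu^i[ag\,(T^ib-T^ia)]&=\lambda\,\mu^i\Big[a\sum_jQ(u_i,u_j,R_{ij})\Big],\\ \mathcal E^i(\xi)-\mu^i[\xi\,T^ib]&=\lambda\,\mu^i\Big[a\sum_j\Theta(u_i,u_j,R_{ij})\Big].\end{aligned}$$
Insert these into (8), multiply by $p_i/(C\lambda)$, and sum over $i$. Since $p_i\mu^i(S)=\lambda\mu(S)$,
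$$\mathbb E_f\Big[\sum_iD(u_i)+\lambda\,\mathbf g^{\mathsf T}(A+I)\mathbf g+\lambda\sum_{(i,j)}(Q-\Theta)(u_i,u_j,R_{ij})\Big]\le0 .$$
The first term inside the expectation is at least $\ell^{-3}\mathcal G$ by Lemma 2.3. The last is at least $\mathcal J/2\ge0$ by Lemma 2.2. So (5) forces $\mathcal G\equiv0$. Then $f$ is constant and $F=0$, a contradiction. ∎

## 3 Random regular graphs

Put $\kappa=\theta^{-2}$ and $e(P,P')=\mathbf 1_P^{\mathsf T}A\mathbf 1_{P'}$. Call a $\Delta$-regular graph on $n$ vertices *pseudorandom* if:

- **(G1)** $\big|e(P,P')-\frac\Delta n|P||P'|\big|\le\theta\frac\Delta n|P||P'|+\kappa\max(|P|,|P'|)$ for all vertex sets $P,P'$;
- **(G2)** any two vertices have at most two common neighbors;
- **(G3)** every independent set has at most $3\ell n/\Delta$ vertices.

**Lemma 3.1.** *A random $\Delta$-regular graph is pseudorandom with high probability.*

*Proof.* It suffices to work in the configuration model. Properties (G2) and (G3) are standard first-moment bounds.

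For (G1), let $q=\max(|P|,|P'|)$. The expected number of $k$-sets spanning at least $2k$ edges is at most $(O(\Delta^2k/n))^k$. Summing over $k\le2n/\Delta^3$ shows that, with high probability, $e(P,P')\le8q$ whenever $q\le n/\Delta^3$. This gives (G1) for such sets.

For larger $q$, let $X=e(P,P')$. Choose two distinct half-edges at random, pair them, and pair their former partners. Let $X'$ be the new value. Conditionally on the original pairing, $X-X'$ has mean $\frac4{\Delta n}(X-\mathbb EX)$ and second moment at most $\frac{16}{\Delta n}(X+\mathbb EX)$. Chatterjee's inequality for exchangeable pairs [13, Theorem 1.5] therefore gives
$$\mathbb P(|X-\mathbb EX|\ge t)\le2\exp\Big(-\frac{t^2}{8\,\mathbb EX+4t}\Big).$$
So (G1) fails for a given pair with probability $\exp(-\Omega(q/\theta))$. For each $q$ there are at most $e^{7\ell q}$ pairs. ∎

**Theorem 3.2** (Cross-term estimate). *If $G$ is pseudorandom and $n$ is large in terms of $\Delta$, then (5) holds on every induced subgraph of $G$.*

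**Theorem 3.3** (Cost of a pinning). *For a random $\Delta$-regular graph, with high probability,*
$$K(G)\le\log(\Delta+1/\lambda)+O(1),\qquad\max_v\mu_G(v\in S)\le\frac{4\ell}{\Delta+1/\lambda}.$$

These are proved in Sections B and C.

*Proof of Theorem 1.1.* Combine (1), Theorem 2.4, Lemma 3.1 and Theorem 3.2. The argument applies to every sufficiently large pseudorandom graph. ∎

*Proof of Theorem 1.2.* Theorem 3.3 gives $K(G)=\log(\Delta+1/\lambda)+O(\log\ell)$. This yields the formula for $C_{\rm AT}$ and the lower bound on $\alpha_{\rm Ent}$. The mixing bound follows from Pinsker's inequality and $\log(1/\min_S\mu_G(S))=O(n\ell)$.

For the upper bound on $\alpha_{\rm Ent}$, take a vertex $v$ that lies in no triangle, with marginal $p$. Let $f(S)=1$ if $v\in S$, and $f(S)=\lambda\ell^{-1-|S\cap N(v)|}$ otherwise.

Under $\mu^v=\mu_{G-N[v]}$, let $d$ count the vertices of $N(v)$ with no occupied neighbor. Then $\mu^v[(1+\lambda)^d]\le\lambda/p=O(\Delta)$. Jensen's inequality gives $\mu^v[e^{2\lambda d/\ell}]=O(1)$, and hence $\mu_G(f)=O(p)$. Testing the variational formula with $\mathbf 1\{v\in S\}\log(1/p)$ gives $\mathrm{Ent}(f)\ge p\log(1/p)-O(p)$.

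By convexity, $\mathrm{Ent}(f)-\mathrm{Ent}(Pf)\le\mu_G[(f-Pf)\log f]$. Only updates in $N[v]$ contribute, and
$$n\,\mu_G[(f-Pf)\log f]\le p\log\frac\ell\lambda+p\log\ell\cdot\mu^v\Big[\frac{\lambda d}\ell e^{\lambda d/\ell}\Big]=p\Big(\log\frac1\lambda+O(\log\ell)\Big).$$
The upper bound on $p$ in Theorem 3.3 finishes the proof. ∎

*Proof of Corollary 1.3.* The pinnings of $\mu_G$ are exactly the hard-core measures of its induced subgraphs. Every marginal in an induced subgraph is at least $\lambda(1+\lambda)^{-\Delta-1}$, so $K(H)\le\log(1/\lambda)+(\Delta+1)\lambda$. With high probability $G$ contains an induced star with $\Delta$ leaves, whose center has marginal at most $\lambda(1+\lambda)^{-\Delta}$. Apply Theorem 1.1. ∎

**Remaining question.** The relative error in Theorem 1.2 vanishes only when $\log(1/\lambda)\gg\log\log\Delta$. We do not know the leading constant at inverse-polylogarithmic or constant fugacity.

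## A The four-state inequality

*Proof of Lemma 2.2.* Both sides of part 1 vanish at $R=1$. Since $g'=\gamma$ and $\psi''(u)=\gamma(u)/u$, the derivative of the left side in $R$ is
$$uw\,\gamma(wR)[\zeta(uR)-\zeta(u)]+uw\,\gamma(uR)[\zeta(wR)-\zeta(w)].$$
This proves part 1.

Checking the ranges $t\le1$, $1\le t\le M$ and $t\ge M$ separately gives
$$t^2\zeta'(t)=2t\gamma(t)-g(t)\ge1+\min(t,M).\tag{9}$$
Thus $\zeta$ is increasing, and $u|\zeta(ur)-\zeta(u)|\ge|1-1/r|$. Also $\gamma(wr)\ge\gamma(w)\min(1,1/r)$. Integrating gives part 2.

For part 3, write $u'=uR$, $w'=wR$ and $\sigma(t)=(1-\sqrt{M/t})_+$. We first show that
$$J\ge uw'\gamma(w')\,(\sigma(u')-\sigma(u))^2.\tag{10}$$
We may assume $\max(u,u')>M$. Put $u_0=\max(\min(u,u'),M)$ and $x=u_0/\max(u,u')$. In the integral defining $J$, we have $\gamma(wr)\ge\gamma(w')$ when $R>1$, and $\gamma(wr)\ge\gamma(w')R/r$ when $R<1$. By Fubini's theorem, $J/(uw'\gamma(w'))$ is at least
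$$\int_u^{u'}\Big(1-\frac t{u'}\Big)\zeta'(t)\,dt\qquad\text{or}\qquad\int_{u'}^u\log\frac t{u'}\;\zeta'(t)\,dt,$$
respectively. Restrict to $t\ge u_0$ and use (9). In either case the integral is at least
$$\frac M{u_0}(1-x+x\log x)\ge\frac M{u_0}(1-\sqrt x)^2=(\sigma(u')-\sigma(u))^2,$$
which proves (10).

Next, for every $z\ge0$,
$$B(z):=\int_{w'}^z(z-r)\frac{\gamma(r)}r\,dr\le12\ell\,\gamma(w')(\sqrt z-\sqrt{w'})^2.\tag{11}$$
There are three cases.

- If $w'/4\le z\le4w'$, then $\gamma(r)/r\le16\gamma(w')/w'$, which gives (11) with constant $72$.
- If $z>4w'$, then $B(z)\le z\int_{w'}^\infty\gamma(r)\,dr/r\le3\ell z\gamma(w')$.
- If $z<w'/4$, then $B(z)\le\int_0^{w'}\gamma\le w'\gamma(w')/\beta$.

In the last two cases, (11) follows from $\max(z,w')\le4(\sqrt z-\sqrt{w'})^2$.

Finally, $\chi(u)=u\sigma(u)^2/(24\ell)$, and $\Theta=\chi(u)B(z)$ for $z=w'\sigma(u')^2/\sigma(u)^2$. When $\sigma(u)=0$, this is read as a limit in the first argument of $\Psi$. So (10) and (11) give $\Theta\le J/2$. ∎

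## B The cross-term estimate

Fix an induced subgraph of a pseudorandom graph $G$, and a positive $f$ of mean one. Vectors are extended by zero to $V(G)$. Write $\nu=f\mu$, $\mathbb E=\mathbb E_f$ and $\varrho_{jk}=\varrho(R_{jk})$. At a state $S$, put
$$x=\frac Ln\sum_{j\in\mathrm{Av}}\min(u_j,\Delta^2),\qquad y=\frac Ln|\mathrm{Av}|,\qquad y_v=\lambda|N(v)\cap\mathrm{Av}|,$$
and let $m_j=\min(u_j,2)-1$ for $j\in\mathrm{Av}$. By (4), $|m|^2\le2\mathcal G$.

The cross term cannot be bounded state by state: it may be large at states where many vertices can be added. Lemmas B.1 and B.3 pass from such a state $S$ to the states $S+k$, at a cost controlled by $\mathcal J$.

**Lemma B.1.** *For large $n$, $\ \mathbb E[|m|^2\mathbf 1\{x>\ell^2\}]\le\Delta^{-6}\,\mathbb E[\mathcal G+\mathcal J]$.*

*Proof.* Let $\Phi=e^x|m|^2$. For $k\in\mathrm{Av}(S)$, put
$$d_k=\sum_{j\in\mathrm{Av}(S+k)}\varrho_{jk}^2+\sum_{j\in N[k]}m_j^2 .$$
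Then $|m(S)|^2\le2|m(S+k)|^2+8d_k$. By Cauchy–Schwarz, $x(S)-x(S+k)\le O_\Delta(1/n+\sqrt{d_k/n})$. So either $x(S)\le x(S+k)+1$, or $|m|^2\le n=O_\Delta(d_k)$. Since $x=O_\Delta(1)$, both cases give
$$\Phi(S)\le6\Phi(S+k)+O_\Delta(d_k).$$
Multiply by $\lambda\min(u_k,\Delta^2)\nu(S)$, which is at most $\nu(S+k)$, and sum over $S$ and $k$. By Lemma 2.2(2) and (3),
$$\frac n\Delta\mathbb E[x\Phi]\le6\,\mathbb E[|S|\Phi]+O_\Delta(1)\,\mathbb E[\mathcal G+\mathcal J].$$
Now (G3) gives $\mathbb E[(x-18\ell)e^x|m|^2]\le O_\Delta(1/n)\,\mathbb E[\mathcal G+\mathcal J]$. The function $(x-18\ell)e^x$ is at least $-e^{18\ell}$ everywhere, and at least $e^{\ell^2}$ for $x>\ell^2$. The claim follows. ∎

**Lemma B.2.** *At any state, if $w$ is supported on $\mathrm{Av}$ and $0\le w\le t$, then*
$$\sum_{v:\,y_v>0}\frac{\big(\lambda(Aw)_v-(2y+2)t\big)_+^2}{y_v}\le O(\kappa\ell^2)\,\lambda\sum_jw_j^2\,\mathbf 1\{w_j>t/\Delta\}.$$

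*Proof.* A contributing vertex has $2\le y_v\le L$ and $a_v:=\lambda(Aw)_v-(2y+1)t\in[t,Lt]$. Split these vertices into $O(\ell^2)$ classes $P$ on which $a_v\in[a,2a)$ and $y_v\in(b/2,b]$, where $a\ge t$ and $b\le2L$.

For one class, let $w'=(w-a/(2b))_+$. Applying (G1) to the level sets of $w'$ gives
$$|P|\big((2y+1)t+a/2\big)\le\lambda\mathbf 1_P^{\mathsf T}Aw'\le2yt|P|+\lambda\kappa\Big(t|P|+\sum_jw'_j\Big).$$
Since $\lambda\kappa\le1$, this yields $|P|a^2/b\le4\lambda\kappa\sum_jw_j^2\mathbf 1\{w_j>a/(2b)\}$. Sum over the classes. ∎

**Lemma B.3.** *For each $S$ and $v\in\mathrm{Av}(S)$, let $t_v\le2$ be an integer power of two, and put*
$$Z_v=\Big(\lambda\sum_{j\in N(v)}\min(|\mathbf g_j|,t_v)-8(2y+3)t_v\Big)_+.$$
*Then $\mathbb E\sum_{v\in\mathrm{Av}}Z_v^2\le\theta^{-3}\lambda\,\mathbb E[\mathcal G+\mathcal J]$.*

*Proof.* If $Z_v>0$, then $y_v>8(2y+3)$ and $Z_v\le2y_v$. Let $\hat u$ be a median of the numbers $u_k$ with $k\in N(v)\cap\mathrm{Av}$.

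For the vertices with $\hat u<\Delta^{-2}$, apply Lemma B.2 with $w_j=\mathbf 1\{u_j<\Delta^{-2}\}$ and $t=1$. Together with (4), it bounds the sum of their $y_v$ by $O(\kappa\ell^4\Delta^{-2})\lambda\mathcal G$. Since $y_v\le L$, these vertices contribute at most $\lambda\mathcal G$.

Assign to each remaining vertex a *type* $(w,t,\omega)$:

- If $\hat u\ge1/4$, take $t=t_v$, $w(u)=\min(|g(u)|,t)$ and $\omega=1/4$.
- Otherwise, take $t=1$, the power of two $\omega\in(\hat u/2,\hat u]$, and $w(u)=(1-u/(4\omega))_+$.

Write $w$ also for the vector $(w(u_j))_{j\in\mathrm{Av}}$. In the second case $\lambda(Aw)_v\ge y_v/4$. Hence in both cases
$$Z_v\le16\big(\lambda(Aw)_v-(2y+3)t\big)_+,\qquad|w(uR)-w(u)|\le6\varrho(R).$$

Let $X_v=(\lambda(Aw)_v-(2y+2)t)_+$, regarded as a function of the state. There are at least $y_v/(2\lambda)$ vertices $k\in N(v)\cap\mathrm{Av}$ with $u_k\ge\omega$. Adding one of them does not increase $y$ or $y_v$. By (G2), it removes at most three neighbors of $v$ from $\mathrm{Av}$. Therefore
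$$\frac{Z_v(S)}{16}\le X_v(S+k)+6\lambda\sum_{j\in N(v)\cap\mathrm{Av}(S+k)}\varrho_{jk}.$$
Square this, average over these $k$, and use $\lambda\nu(S)\le\nu(S+k)/\omega$. With $0/0=0$, we get
$$\nu(S)Z_v^2\le\frac{O(1)}\omega\sum_k\nu(S+k)\frac{X_v(S+k)^2}{y_v(S+k)}+O(\lambda^2)\,\nu(S)\sum_{j,k}\varrho_{jk}^2 .$$

Now sum over $S$ and $v$. In the last term, each pair $(j,k)$ occurs for at most two $v$, by (G2). Also $\varrho_{jk}^2=O(\ell^2)J(u_j,u_k,R_{jk})$, by Lemma 2.2(2) and (3). These terms total $O(\ell^2)\lambda\,\mathbb E\mathcal J$.

In the first term, the pair $(v,S+k)$ determines $k$, since $k$ is the only occupied neighbor of $v$. Applying Lemma B.2 once for each type bounds the total by
$$O(\kappa\ell^2)\,\lambda\;\mathbb E\sum_{j\in\mathrm{Av}}\ \sum_{(w,t,\omega)}\omega^{-1}w(u_j)^2\,\mathbf 1\{w(u_j)>t/\Delta\}.$$
Types of the first kind contribute $O(\ell)\min(|g(u_j)|,2)^2$ to the inner sum. Types of the second kind contribute at most a geometric sum of $1/\omega$ over $4\omega>u_j$. By (4), both contributions are $O(\ell^2)\Gamma(u_j)$. Since $\kappa\ell^4=o(\theta^{-3})$ as $\Delta\to\infty$, the lemma follows. ∎

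*Proof of Theorem 3.2.* Let $z=\min(\mathbf g,\Delta^2)$ entrywise, and let $h=|z|$. Since $z\ge-2$ and $\sum_j(\mathbf g_j-z_j)\le M\mathcal G/\Delta^2$,
$$-\lambda\mathbf g^{\mathsf T}A\mathbf g\le-\lambda z^{\mathsf T}Az+\theta\mathcal G .$$
Also $|\lambda z^{\mathsf T}Az|\le\Delta^5|m|^2$, so Lemma B.1 handles the states with $x>\ell^2$.

Fix a state with $x\le\ell^2$. Put $h_0=M/\theta$ and
$$\mathcal R=\theta\sum_j\min(h_j,h_j^2)+\sum_{h_j>h_0}h_j\le3\theta\mathcal G .$$
Let $B=A-\frac\Delta n\mathbf 1\mathbf 1^{\mathsf T}$, $P_t=\{j:h_j>t\}$ and $\sigma_t=\operatorname{sgn}(z)\mathbf 1_{P_t}$. Then
$$\lambda z^{\mathsf T}Az=\frac Ln\Big(\sum_jz_j\Big)^2+2\lambda\iint_{0<t\le s}\sigma_s^{\mathsf T}B\sigma_t\,dt\,ds.$$
Let $\Omega$ be the region where $s\le h_0$ and $\theta\min(1,s)\le t\le s$. We will use $\frac Ln\sum_jh_j\le x+2y$.

On $\Omega$, property (G1) gives $|\sigma_s^{\mathsf T}B\sigma_t|\le\theta\frac\Delta n|P_s||P_t|+4\kappa|P_t|$. The first term contributes at most $\theta\frac Ln(\sum_jh_j)^2$. Splitting the sum at $h_j=1$ and applying Cauchy–Schwarz to the small entries bounds this by $O(x+y)\mathcal R$. For fixed $t$, the section of $\Omega$ has length at most $h_0\min(1,t)/\theta$. So the second term contributes $O(\lambda\kappa h_0/\theta)\mathcal G=O(\theta)\mathcal G$.

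Off $\Omega$, entries with $h_j>2$ are positive, so
$$-\sigma_s^{\mathsf T}B\sigma_t\le\frac\Delta n|P_s||P_t|+\mathbf 1\{t<2\}\,e(P_s,P_t).$$
Here either $t<\theta\min(1,s)$ or $s>h_0$. In each of these regions, the first term contributes $O(x+y)\mathcal R$.

For the second term, let $t_v=2$ if $h_v>h_0$. If $0<h_v\le h_0$, let $t_v$ be the least power of two that is at least $\theta\min(1,h_v)$. Then $\sum_vh_vt_v\le2\mathcal R$, and the second term contributes at most
$$2\lambda\sum_vh_v\sum_{j\in N(v)}\min(h_j,t_v)\le O(1+y)\mathcal R+2\sum_vh_vZ_v .$$
Since $\sum_vh_v^2\le M\mathcal G$, we conclude that
$$-\lambda z^{\mathsf T}Az\le-\frac Ln\Big(\sum_jz_j\Big)^2+O(1+x+y)\mathcal R+O(\theta)\mathcal G+\frac M\theta\sum_vZ_v^2.\tag{12}$$

If $y\le\ell^3$, the second term of (12) is $O(\ell^{-7})\mathcal G$. If $y>\ell^3$, then $\frac Ln\sum_jz_j\le2x-y\le-y/2$, while $\frac Ln\mathcal R\le\theta(x+2y)+x=O(y/\ell)$. In that case the first term absorbs the second.

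By Lemma B.3, the last term of (12) has expectation at most $\theta\,\mathbb E[\mathcal G+\mathcal J]$. The total is $O(\ell^{-7})\,\mathbb E[\mathcal G+\mathcal J]$, which proves (5). ∎

## C The cost of a pinning

Let $W(\cdot)$ be the Lambert function, and write $W=W(L)\le\log(1+L)$. Define the tree marginal $p_*$, and $q_*=p_*/(1-p_*)$, by
$$p_*=\lambda(1-p_*)(1-q_*)^\Delta.$$
Then $p_*\le\lambda$ and $\Delta p_*\le W\le\ell$.

**Lemma C.1.** *Let $H$ be an induced subgraph of a large pseudorandom graph, with any fugacity $t\le\lambda$. If $U\subseteq V(H)$ and $m=\mathbb E|S\cap U|$, then*
$$-\log\mathbb P(S\cap U=\emptyset)\le(1+\theta)m+2\Delta m^2/n .$$

*Proof.* Lower the fugacity on $U$ to $s\le t$. Put $N=|S\cap U|$, $U'=U\cap\mathrm{Av}(S)$, $Y=s|U'|$ and $m_s=\mathbb EN$. For every function $h$,
$$\mathbb E[(N-Y)h]=s\,\mathbb E\sum_{i\in U'}\big(h(S+i)-h(S)\big).$$
Taking $h=1$ and $h=N$ gives $\mathbb EY=m_s=\mathrm{Cov}(N,N-Y)$. Taking $h=N-Y$ and using (G1) gives
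$$V:=\mathrm{Var}(N-Y)=m_s+s^2\,\mathbb E\big[|U'|+e(U',U')\big]\le(1+\lambda+\lambda\kappa)m_s+\frac{2\Delta}n\big(m_s^2+2\,\mathrm{Var}N+2V\big).$$
If $\mathrm{Var}N\le m_s$, it follows that $V\le m_s(1+\theta+3\Delta m_s/n)$. Cauchy–Schwarz gives $\mathrm{Var}N\ge m_s^2/V$. So in all cases $m_s/\mathrm{Var}N\le1+\theta+3\Delta m_s/n$.

Finally, $-\log\mathbb P(S\cap U=\emptyset)=\int_0^tm_s\,ds/s$, and $ds/s=dm_s/\mathrm{Var}N$. Integrate in $m_s$. ∎

**Lemma C.2.** *With high probability, every marginal $p_v$ of $\mu_G$ is at most $(1+\theta)p_*$.*

*Proof.* Let $r=\lfloor\frac1{10}\log_\Delta n\rfloor$ and $x_v=\log(p_v/p_*)$. Let $\mathcal D=\{v:|x_v|>1\}$ and $d=|\mathcal D|/n$. Call a graph *typical* if it is simple and pseudorandom and has the following properties, each of which holds with high probability.

- No $r$-ball contains two cycles, and all but $\sqrt n$ of the $r$-balls are trees.
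- The matrix $B=A-\frac\Delta n\mathbf 1\mathbf 1^{\mathsf T}$ has norm at most $3\sqrt\Delta$, by Friedman's theorem [14].
- The fraction $d$ is at most a fixed sequence tending to zero. Indeed, for large $\Delta$ and a range of fugacities containing $(0,1]$, Bhatnagar, Sly and Tetali [15, Theorem 1] prove local convergence in probability. In particular, $p_v=p_*+o(1)$ at all but $o(n)$ vertices.

Below, $\mathrm{err}$ denotes a quantity of size $O_{\Delta,\lambda}(n^{-c})$ for some $c=c(\Delta,\lambda)>0$.

*Step 1: an equation for the marginals.* By Theorem 1.1, continuous-time Glauber dynamics has spectral gap $\Omega_\Delta(1)$ on every induced subgraph of a typical graph. At bounded degree, a uniform gap implies exponential decay of covariances with distance [16]. So, in every induced subgraph, events on two sets of bounded size at distance at least $r/2$ have covariance $\mathrm{err}$.

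Suppose the $r$-ball of $v$ is a tree. In $G-v$, each neighbor $u$ has marginal $p_u/(1-p_v)$, and the neighbors are independent up to $\mathrm{err}$. With $a(p,q)=-\log(1-p/(1-q))$, this gives
$$\log\frac{p_v}{1-p_v}+\sum_{u\in N(v)}a(p_u,p_v)=\log\lambda+\mathrm{err}.$$
Put $b_u=a(p_u,p_*)-a(p_*,p_*)$. The left side has derivative at least $1$ in $\log p_v$. Hence
$$x_v\text{ lies between }0\text{ and }-(Ab)_v+\mathrm{err}.\tag{13}$$
Also $b_u$ has the sign of $x_u$. We always have $|b_u|\le2\lambda$, and $|b_u|\le4p_*|x_u|$ off $\mathcal D$.

*Step 2: most marginals are accurate.* Let $\|\cdot\|$ be the root mean square over vertices, let $\sigma=\|\min(|x|,1)\|$, and let $\bar b$ be the mean of $b$. Then
$$\|Bb\|\le3\sqrt\Delta\,(4p_*\sigma+2\lambda\sqrt d).$$
If $\bar b\ge0$, then (13) gives $x_v\le|(Bb)_v|+\mathrm{err}$. The case $\bar b\le0$ is symmetric. In either case $|\bar b|\le4p_*\|Bb\|+2\lambda d+\mathrm{err}$. By (13) we also have $\sigma\le\Delta|\bar b|+\|Bb\|+\mathrm{err}$. Since $d=o(1)$, these inequalities give
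$$\sigma\le O(\ell\lambda\sqrt{\Delta d})+\mathrm{err}=o(1).$$

Let $b'=b\mathbf 1_{\mathcal D^c}$, whose mean is $o(1)$. By (13), a vertex of $\mathcal D$ whose ball is a tree either has $|(Bb')_v|\ge1/3$ or has at least $1/(4\lambda)$ neighbors in $\mathcal D$. The first alternative holds for a fraction $O(\ell^2\sigma^2/\Delta)$ of the vertices. By (G1), the second holds for a fraction at most $5\lambda\kappa d$. Thus $d\le O(\ell^4\lambda^2+\lambda\kappa)d+\mathrm{err}$, and both $d$ and $\sigma$ are $\mathrm{err}$.

So for some $c\in(0,1/2]$, a typical graph has at most $n^{1-c}$ *exceptional* vertices, meaning those whose $r$-ball is not a tree or for which $|p_v-p_*|>n^{-c}$.

*Step 3: every vertex.* Work in the configuration model, and fix $v$. Let $t=\lceil2/c\rceil$, and let $R$ be a large constant. Expose the pairs at all vertices within distance $R-1$ of $v$. We may assume that they form at most one cycle. Then $\Delta-2$ neighbors of $v$ root disjoint complete $(\Delta-1)$-ary trees whose only other exposed edges join their roots to $v$. Let $\mathcal T$ be the union of these trees and $v$, and let $h_1,\dots,h_s$ be the unexposed half-edges at their leaves.

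Let $\pi$ be a uniform completion of the pairing. Choose independent uniform unexposed half-edges $c_1,\dots,c_s$, lying at vertices $z_1,\dots,z_s$. Conjugating $\pi$ by the product of the transpositions $(h_i\,c_i)$ gives another uniform completion $\pi'$. If $\pi'$ is typical, then some typical graph differs from $\pi$ in at most $2s$ pairs. Whenever such a graph exists, choose one, $G^\circ$, as a function of $\pi$ alone.

Say that $i$ *fails* if either of the following holds in $\pi$:

- $z_i$ is within distance $1$ of an exceptional vertex of $G^\circ$;
- $z_i$ is within distance $3r$ of $v$, of an earlier $z_j$, or of a vertex where $\pi$ and $G^\circ$ differ.

Given the earlier choices, this has probability $O_{\Delta,R}(n^{-c})$. So, outside an event of probability $o(1/n)$, at most $t$ indices fail.

Call $i$ *regular* if it does not fail, no other $z_j$ is within distance $r+3$ of $z_i$, and $h_i$ is not one of the $c_j$. Then at most $3t$ indices are irregular.

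Suppose that $\pi'$ is typical and $i$ is regular. Then $\pi'$ joins $h_i$ to a former neighbor $u_i$ of $z_i$. The graphs $\pi'-\mathcal T$ and $G^\circ-z_i$ become equal after deleting boundedly many vertices, all at distance at least $r-1$ from $u_i$. By the decay of covariances, $u_i$ has marginal $q_*+o(1)$ in $\pi'-\mathcal T$. For the same reason, it is asymptotically independent of all other outside neighbors of $\mathcal T$.

In $\pi'-v$, condition on the spins of the leaves that carry an irregular half-edge. Up to $o(1)$, the trees are now independent. Each remaining leaf has effective fugacity $\lambda(1-q_*)^{\Delta-1}=q_*/(1-q_*)$, which corresponds to the fixed point of the tree recursion. That recursion is $\lambda$-Lipschitz in each child's marginal. So each root has marginal within $3t\lambda^{R-1}+o(1)$ of $q_*$, and
$$p_v\le\lambda\big(1-q_*+3t\lambda^{R-1}\big)^{\Delta-2}+o(1)\le(1+\theta)p_*$$
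for large $R$ and $n$. A union bound over $v$ completes the proof. ∎

*Proof of Theorem 3.3.* The bound on marginals follows from Lemma C.2.

Let $\tau$ be independent. Put $k=|\tau|$, $x=\Delta k/n$ and $H=G-N[\tau]$. Since $\mu_G(\tau\subseteq S)=\lambda^kZ_H/Z_G$, it suffices to prove
$$\log Z_G-\log Z_H\le k\,(W+O(1)).\tag{14}$$
If $x\le\ell^{-2}$, apply Lemma C.1 with $U=N[\tau]$. Lemma C.2 gives $m\le k(W+1)$, and (14) follows.

For larger $x$, let $\Xi(s)=W(s)+W(s)^2/2$, so that $s\,\Xi'(s)=W(s)$. In the configuration model, a fixed $j$-set is independent with probability at most $\exp(\frac12-\Delta j^2/(2n))$. Markov's inequality then gives, with high probability,
$$\log Z_G\le\frac n\Delta\Big(\max_{z>0}\Big[z\log\frac{eL}z-\frac{z^2}2\Big]+\theta\Big)=\frac n\Delta\big(\Xi(L)+\theta\big).\tag{15}$$
This already implies (14) when $x\ge W/2+1$.

It remains to treat $\ell^{-2}\le x\le W/2+1$. For a fixed $k$-set, the number $n'$ of vertices outside its closed neighborhood has mean at least $(1-\theta/2)e^{-x}n$. Expose its $xn$ half-edges in turn. By Azuma's inequality, $n'\ge(1-\theta)e^{-x}n$ except with probability $\exp(-\Omega(\theta^2n/(\ell(1+L))))$. By (2), this permits a union bound over the $\exp(O(\ell^2n/\Delta))$ relevant sets.

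Give $H$ a fugacity $t\le\lambda$, with marginals $p'_v$, total occupancy $m$, and $z=\Delta m/n\le3\ell$. Lemma C.1 with $U=N_H[v]$ gives
$$\log(t/p'_v)\le(1+2\theta)\sum_{u\in N_H[v]}p'_u.$$
Average over $v$. Apply Jensen's inequality on the left, and (G1) to the level sets of $p'$ on the right. This gives $\log(tn'/m)\le(1+4\theta)z+\theta$, and hence $z\ge W(t\Delta e^{-x-14\theta\ell})$. Therefore
$$\log Z_H=\int_0^\lambda m\,\frac{dt}t\ge\frac n\Delta\,\Xi\big(Le^{-x-14\theta\ell}\big)\ge\frac n\Delta\big(\Xi(L)-(x+14\theta\ell)W\big).$$
Together with (15) and $x\ge\ell^{-2}$, this proves (14). ∎

## References

[1] The source preprint, on approximate tensorization of entropy for the hard-core model on random regular graphs beyond uniqueness; see its Theorem 1.1, Corollary 1.2 and Theorem 3.3.

[2] X. Chen, Z. Chen, Z. Chen, Y. Yin, X. Zhang. Rapid mixing on random regular graphs beyond uniqueness. FOCS 2025; arXiv:2504.03406.

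[3] A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins, L. Schiller. A simple proof of rapid mixing on random regular graphs beyond uniqueness. arXiv:2606.27545.

[4] T. Miao, Y. Yin. Sampling matchings in near-linear time. arXiv:2609.21936.

[5] A. Galanis, X. Zhang. Sampling independent sets on random regular graphs throughout non-reconstruction. arXiv:2612.25081.

[6] O. Rothaus. Logarithmic Sobolev inequalities and the spectrum of Schrödinger operators. *J. Funct. Anal.*, 1981.

[7] L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Related Fields*, 2000.

[8] P. Caputo, G. Menz, P. Tetali. Approximate tensorization of entropy at high temperature. arXiv:1405.0608.

[9] X. Chen, K. Liu. A spectral local-to-global principle for spin systems on graphs with girth at least five. arXiv:2608.25491.

[10] J. Friedman, J. Kahn, E. Szemerédi. On the second eigenvalue in random regular graphs. STOC 1989.

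[11] E. Davies, M. Jenssen, W. Perkins, B. Roberts. On the average size of independent sets in triangle-free graphs. *Proc. Amer. Math. Soc.*, 2018.

[12] R. Bauerschmidt, J. Huang, H.-T. Yau. Local Kesten–McKay law for random regular graphs. *Comm. Math. Phys.*, 2019.

[13] S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields*, 2007.

[14] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*, 2008.

[15] N. Bhatnagar, A. Sly, P. Tetali. Decay of correlations for the hardcore model on the $d$-regular random graph. *Electron. J. Probab.*, 2016.

[16] N. Berger, C. Kenyon, E. Mossel, Y. Peres. Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Related Fields*, 2005.
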